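# A Derivative-Free Proof of Strong Convexity for Dilated Prox-Functions

Claude

*Autonomous unpublished manuscript*

Hoda, Gilpin, Peña, and Sandholm showed that nice prox-functions for simplexes can be assembled, by dilation, into nice prox-functions for the strategy polytopes of sequential games. We give a short proof of their theorem. Its difficult part, strong convexity, follows from one observation: a dilated prox-function is a pointwise maximum of sheared copies of a separable prox-function, up to affine terms. This argument needs no derivatives and no separate treatment of the boundary. It also yields the iteration bound of Hoda et al. for uniform treeplexes, with a smaller constant.

## 1. Introduction.

In the sequence form (von Stengel [10]), solving a two-person zero-sum game with perfect recall amounts to solving

$$\min_{\mathbf x\in\mathcal X}\max_{\mathbf y\in\mathcal Y}\langle \mathbf y,A\mathbf x\rangle \tag{1}$$

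over polytopes $\mathcal X$ and $\mathcal Y$ called *treeplexes*. Nesterov's [8] excessive gap technique reaches accuracy $\epsilon$ in $\mathcal O(1/\epsilon)$ iterations. To be practical it needs, for each polytope, a strongly convex function whose conjugate is easy to evaluate. The main theorem of Hoda et al. [6, Theorem 3.3] supplies such a *nice prox-function* for every treeplex.

Their construction rests on the dilation $\bar d(t,\mathbf y)=t\,d(\mathbf y/t)$. This function is linear along rays, so it is not obvious that the construction preserves strong convexity. Hoda et al. [6] differentiate the dilation, regroup an inner product of gradient differences into three terms, and bound each from below. They compare the result with the squared distance through a midpoint splitting and the Cauchy-Schwarz inequality, and then pass to the boundary by continuity.

The closest later work is that of Farina et al. [4, §6], who simplified the proof and extended the theorem to scaled extensions. They too formulate strong convexity through gradients on the relative interior. Farina et al. [3] gave explicit Euclidean moduli for suitably weighted dilations. For the entropy function, Kroer et al. [7] and Fan et al. [2] obtained much sharper constants by estimating Hessians.

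We replace the differential estimates by the identity

$$\bar d(t,\mathbf y)=\max_{\mathbf a}\{d(\mathbf y+(1-t)\mathbf a)-(1-t)\,d(\mathbf a)\},\qquad 0\le t\le 1,$$

which is the definition of convexity rearranged. For fixed $\mathbf a$, the argument of $d$ is affine in $(t,\mathbf y)$, and the division by $t$ has disappeared. Strong convexity for a branching then reduces to strong convexity for a Cartesian product, where it is evident.

The identity is a form of the classical subadditivity of the dilation, or perspective. It parallels the formula $\sup_{\mathbf a}\{d(\mathbf y+\mathbf a)-d(\mathbf a)\}$ for the recession function (Combettes [1, §2]; Rockafellar [9, Theorem 8.5]). Our contribution is its use to prove strong convexity, which we have not seen elsewhere. The construction itself and the short calculation of its conjugate are due to Hoda et al. [6].

Section 2 fixes the definitions. Section 3 proves the main theorem. Section 4, which is not needed for that proof, derives the iteration bound for uniform treeplexes [6, Theorem 4.3] from the same identity. Section 5 concludes.

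## 2. Smoothing techniques.

Let $Q\subseteq\mathbb R^n$ be nonempty, compact, and convex. A function $d:Q\to\mathbb R$ is *$\sigma$-strongly convex* if

$$d(\alpha\mathbf x+(1-\alpha)\mathbf x')\le\alpha d(\mathbf x)+(1-\alpha)d(\mathbf x')-\tfrac12\sigma\alpha(1-\alpha)\|\mathbf x-\mathbf x'\|^2 \tag{2}$$

for all $\mathbf x,\mathbf x'\in Q$ and $\alpha\in[0,1]$. It is *strongly convex* if this holds for some $\sigma>0$, and the largest such $\sigma$ is its *modulus*. By equivalence of norms, the choice of norm affects only the modulus. Three rules can be read off from (2).

- **(S1) Separable sums.** In the Euclidean norm, if each $d_j$ is $\sigma$-strongly convex on $Q_j$, then so is $\sum_jd_j(\mathbf x^j)$ on $\prod_jQ_j$. (Add the inequalities.)
- **(S2) Affine maps.** Let $d$ be $\sigma$-strongly convex, and let $T$ be an affine map into its domain with $\|\mathbf x-\mathbf x'\|\le L\|T\mathbf x-T\mathbf x'\|$. Then $d\circ T$ plus any affine function is $(\sigma/L^2)$-strongly convex. (Apply (2) at $T\mathbf x$ and $T\mathbf x'$.)
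- **(S3) Maxima.** A pointwise maximum of $\sigma$-strongly convex functions is $\sigma$-strongly convex. (Apply (2) to a function that attains the maximum at $\alpha\mathbf x+(1-\alpha)\mathbf x'$.)

For continuous and strongly convex $d$, the *conjugate* is

$$d^*(\mathbf s):=\max_{\mathbf x\in Q}\{\langle\mathbf s,\mathbf x\rangle-d(\mathbf x)\}.$$

It is differentiable, and $\nabla d^*(\mathbf s)$ is the unique maximizer (Hiriart-Urruty and Lemaréchal [5]). We write $\operatorname{ri}Q$ for the relative interior of $Q$. Differentiability there is meant within the affine hull.

**Definition 2.1** (Hoda et al. [6]). A function $d:Q\to\mathbb R$ is a *nice prox-function* if

(i) it is continuous and strongly convex on $Q$ and differentiable on $\operatorname{ri}Q$;

(ii) $d^*(\mathbf 0)=0$, that is, $\min_Qd=0$;

(iii) $d^*$ and $\nabla d^*$ are easily computable.

As in [6], we establish the informal condition (iii) by giving explicit recursive formulas.

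The following result is used only in §4. Here $D_{\mathcal X}$ and $\sigma_{\mathcal X}$ denote the maximum and the modulus of $d_{\mathcal X}$, and similarly for other sets. Also, $\|A\|:=\max\{\langle\mathbf y,A\mathbf x\rangle:\|\mathbf x\|,\|\mathbf y\|\le1\}$.

**Theorem 2.2** (Nesterov [8, Theorem 6.3]). *Given nice prox-functions $d_{\mathcal X}$ and $d_{\mathcal Y}$, $N$ iterations of the excessive gap technique for (1) produce $(\mathbf x,\mathbf y)\in\mathcal X\times\mathcal Y$ with*

$$0\le\operatorname{gap}(\mathbf x,\mathbf y):=\max_{\mathbf v\in\mathcal Y}\langle\mathbf v,A\mathbf x\rangle-\min_{\mathbf u\in\mathcal X}\langle\mathbf y,A\mathbf u\rangle\le\frac{4\|A\|}{N+1}\sqrt{\frac{D_{\mathcal X}D_{\mathcal Y}}{\sigma_{\mathcal X}\sigma_{\mathcal Y}}}. \tag{3}$$

## 3. Treeplexes.

We first recall the sets and the functions of Hoda et al. [6].

**Definition 3.1.** *Treeplexes* are the sets generated by three rules.

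(i) *Basic sets*: the simplexes $\Delta_m=\{\mathbf x\in[0,1]^m:\sum_jx_j=1\}$.

(ii) *Cartesian product*: $Q_1\times\cdots\times Q_k$, for treeplexes $Q_1,\dots,Q_k$.

(iii) *Branching*: for treeplexes $P$, $R$ and a coordinate $i$ of $P$,

$$P\,\boxed{i}\,R:=\{(\mathbf x,x_i\mathbf z):\mathbf x\in P,\ \mathbf z\in R\}.$$

Every treeplex is a compact convex subset of a unit cube. Branching preserves convexity because $sR+tR=(s+t)R$ for $s,t\ge0$.

The *dilation* of $d:R\to\mathbb R$ is defined by

$$\bar d(t,t\mathbf z):=t\,d(\mathbf z),\qquad t\in[0,1],\ \mathbf z\in R.$$

In particular, $\bar d(0,\mathbf 0)=0$.

**Lemma 3.2.** *Let $d$ be a convex function on a convex set $R$. If $t\in[0,1]$ and $\mathbf y\in tR$, then $\mathbf y+(1-t)\mathbf a\in R$ for every $\mathbf a\in R$, and*

$$\bar d(t,\mathbf y)=\max_{\mathbf a\in R}\{d(\mathbf y+(1-t)\mathbf a)-(1-t)\,d(\mathbf a)\}. \tag{4}$$

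*Proof.* Write $\mathbf y=t\mathbf z$ with $\mathbf z\in R$. By convexity, $t\mathbf z+(1-t)\mathbf a\in R$ and $d(t\mathbf z+(1-t)\mathbf a)-(1-t)d(\mathbf a)\le t\,d(\mathbf z)$. Equality holds at $\mathbf a=\mathbf z$. $\square$

Fix any nice prox-functions $d_{\Delta_m}$ for the simplexes, and extend them along Definition 3.1 by

$$d_Q(\mathbf x^1,\dots,\mathbf x^k):=\sum_{j=1}^kd_{Q_j}(\mathbf x^j)\quad\text{if }Q=Q_1\times\cdots\times Q_k, \tag{5}$$

$$d_Q(\mathbf x,\mathbf y):=d_P(\mathbf x)+\bar d_R(x_i,\mathbf y)\quad\text{if }Q=P\,\boxed{i}\,R. \tag{6}$$

**Theorem 3.3** (Hoda et al. [6, Theorem 3.3]). *For every treeplex $Q$, the function $d_Q$ is a nice prox-function.*

By induction, we need only check that (5) and (6) turn nice prox-functions into nice prox-functions. For (5), strong convexity is (S1). Continuity and differentiability hold term by term, and the maximization defining the conjugate separates:

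$$d_Q^*(\mathbf s)=\sum_jd_{Q_j}^*(\mathbf s^j),\qquad\nabla d_Q^*(\mathbf s)=\big(\nabla d_{Q_j}^*(\mathbf s^j)\big)_j.$$

The next proposition handles (6) and so completes the proof.

**Proposition 3.4.** *Let $d_P$ and $d_R$ be nice prox-functions for treeplexes $P$ and $R$. Let $Q=P\,\boxed{i}\,R$, and define $d_Q$ by (6). Then:*

(i) *$d_Q$ is strongly convex and continuous on $Q$.*

(ii) *$d_Q$ is differentiable on $\operatorname{ri}Q$.*

(iii) *With $\tilde{\mathbf u}:=\mathbf u+d_R^*(\mathbf v)\,\mathbf e_i$, where $\mathbf e_i$ is the $i$-th unit vector,*

$$d_Q^*(\mathbf u,\mathbf v)=d_P^*(\tilde{\mathbf u}),\qquad\nabla d_Q^*(\mathbf u,\mathbf v)=\big(\nabla d_P^*(\tilde{\mathbf u}),\ \nabla_id_P^*(\tilde{\mathbf u})\,\nabla d_R^*(\mathbf v)\big). \tag{7}$$

*In particular, $d_Q^*(\mathbf 0)=0$.*

*Proof.* (i) Use the Euclidean norm, and let $M:=\max_{\mathbf a\in R}\|\mathbf a\|$. By (S1), $d_{P\times R}(\mathbf x,\mathbf z)=d_P(\mathbf x)+d_R(\mathbf z)$ is $\sigma$-strongly convex for some $\sigma>0$. For $\mathbf a\in R$, consider the affine shear

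$$T_{\mathbf a}(\mathbf x,\mathbf y):=(\mathbf x,\ \mathbf y+(1-x_i)\mathbf a).$$

By Lemma 3.2, it maps $Q$ into $P\times R$, and

$$d_Q(\mathbf x,\mathbf y)=\max_{\mathbf a\in R}\big\{d_{P\times R}(T_{\mathbf a}(\mathbf x,\mathbf y))-(1-x_i)\,d_R(\mathbf a)\big\}. \tag{8}$$

The inverse of $T_{\mathbf a}$ is $T_{-\mathbf a}$, which is $(1+M)$-Lipschitz by the triangle inequality. By (S2), each function in braces is $\sigma/(1+M)^2$-strongly convex on $Q$. By (S3), so is $d_Q$. The expression in braces is uniformly continuous on the compact set $Q\times R$, so its maximum over $\mathbf a$ is also continuous.

(ii) A point lies in the relative interior of a convex set exactly when its projection lies in the relative interior of the projected set and the point lies in the relative interior of its fiber (Rockafellar [9, Theorem 6.8]). Thus $(\mathbf x,\mathbf y)\in\operatorname{ri}Q$ gives $\mathbf x\in\operatorname{ri}P$ and $\mathbf y\in\operatorname{ri}(x_iR)$. Each coordinate of a treeplex is nonnegative and not identically zero, so $x_i>0$ and $\mathbf y/x_i\in\operatorname{ri}R$. The chain rule therefore applies to $d_P(\mathbf x)+x_id_R(\mathbf y/x_i)$.

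(iii) We follow [6]. At the point $(\mathbf x,x_i\mathbf z)$, the objective defining $d_Q^*(\mathbf u,\mathbf v)$ equals

$$\langle\mathbf u,\mathbf x\rangle-d_P(\mathbf x)+x_i\big(\langle\mathbf v,\mathbf z\rangle-d_R(\mathbf z)\big).$$

Since $x_i\ge0$, the choice $\mathbf z=\nabla d_R^*(\mathbf v)$ is optimal for every $\mathbf x$. What remains is $\langle\tilde{\mathbf u},\mathbf x\rangle-d_P(\mathbf x)$, which is maximized at $\mathbf x=\nabla d_P^*(\tilde{\mathbf u})$. This proves (7). If $(\mathbf u,\mathbf v)=\mathbf 0$, then $\tilde{\mathbf u}=\mathbf 0$, so $d_Q^*(\mathbf 0)=0$. $\square$

The recursion computes $d_Q^*$ and $\nabla d_Q^*$ from one evaluation of the conjugate and its gradient per simplex, together with additions and rescalings.

**Remark 3.5.** A positive multiple of a nice prox-function is nice, because $(wd)^*(\mathbf s)=w\,d^*(\mathbf s/w)$. The proof therefore covers the weighted construction $w_Pd_P+w_R\bar d_R$ of [6, Remark 3.5] for all positive weights.

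**Remark 3.6.** The proof of strong convexity uses neither differentiability nor continuity of $d_P$ and $d_R$. It applies to any compact convex sets $P$ and $R$, with $x_i$ replaced by any affine function $P\to[0,1]$. Only the Lipschitz constant of the shear changes. After rescaling, this includes the scaled extensions treated by Farina et al. [4].

## 4. Uniform treeplexes.

Applying (4) to all levels of a treeplex at once gives explicit constants with no recurrences to solve.

**Definition 4.1** (Hoda et al. [6]). Fix a treeplex $Q\subseteq[0,1]^q$, a set $I=\{i_1,\dots,i_b\}$ of $b\ge1$ coordinates, and an integer $k\ge1$. The *uniform treeplexes* $Q_r=\mathcal Q(Q,I,k,r)$ are the Cartesian powers $Q_1:=Q^k$ and $Q_{r+1}:=(\hat Q_r)^k$, where

$$\hat Q_r:=\{(\mathbf x,\mathbf y^1,\dots,\mathbf y^b):\mathbf x\in Q,\ \mathbf y^j\in x_{i_j}Q_r\text{ for all }j\}.$$

Given a nice prox-function $d_Q$ and weights $w_1,w_2,\ldots>0$, define $d_{Q_r}$ by using (5) for the powers and

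$$d_{\hat Q_r}(\mathbf x,\mathbf y^1,\dots,\mathbf y^b):=w_rd_Q(\mathbf x)+\sum_{j=1}^b\bar d_{Q_r}(x_{i_j},\mathbf y^j).$$

These functions are nice by §3.

A point of $Q_r$ consists of blocks in $\mathbb R^q$. We allow any norms with the following two properties, which all $L^p$-norms have.

- **(N1)** A vector supported on one block has the same norm as that block.
- **(N2)** $\|\mathbf z\|_\infty\le\|\mathbf z\|$ for $\mathbf z\in\mathbb R^q$.

Property (N1) follows from the norm-embedding assumption of [6]. Property (N2) is a normalization that every norm satisfies after rescaling. It is used tacitly in [6], in the step after their inequality (17), and Remark 4.4 shows that some normalization is necessary.

Put $M:=\max_{\mathbf z\in Q}\|\mathbf z\|$. Every treeplex contains a point with a coordinate equal to one, so $M\ge1$.

**Theorem 4.2.** *Let $\mathcal X=\mathcal Q(Q,I,k,r)\subseteq\mathbb R^m$ carry the prox-function above with weights $w_h=(kM)^2(bk)^h$, $h=1,\dots,r-1$. Let $\mathcal Y=\mathcal Q(\tilde Q,\tilde I,\tilde k,\tilde r)\subseteq\mathbb R^n$ be equipped in the same way, with tildes marking its parameters. Then the pair in Theorem 2.2 satisfies*

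$$0\le\operatorname{gap}(\mathbf x,\mathbf y)\le\frac{4\|A\|G}{N+1}\sqrt{\frac{D_QD_{\tilde Q}}{\sigma_Q\sigma_{\tilde Q}}},\qquad G:=\frac{mn}{q\tilde q}\,(kMr)(\tilde k\tilde M\tilde r). \tag{9}$$

This is [6, Theorem 4.3] with its constant divided by $q\tilde q$.

For the proof, arrange the $J:=m/q$ blocks $\mathbf x^j$ of $\mathbf x\in\mathcal X$ as the nodes of a forest. There are $k$ roots, and each nonleaf has $k$ children attached to each of its $b$ coordinates in $I$. Let $h(j)\in\{0,\dots,r-1\}$ be the height of node $j$, with leaves at height zero. There are $c_h:=k(bk)^{r-1-h}$ nodes of height $h$. The subtrees rooted at them all have the same number $S_h$ of nodes.

Let $t_j(\mathbf x)$ be the coordinate to which $j$ is attached, with $t_j\equiv1$ for a root, and set $w_0:=1$. Since $s\,\bar d(t,\mathbf y)=\bar d(st,s\mathbf y)$ for $s\in[0,1]$, unrolling the definitions gives $\mathbf x^j\in t_j(\mathbf x)Q$ and

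$$d_{\mathcal X}(\mathbf x)=\sum_jw_{h(j)}\,\bar d_Q(t_j(\mathbf x),\mathbf x^j). \tag{10}$$

**Lemma 4.3.** *Let $L_h:=1+M(S_h-1)$. For arbitrary positive weights,*

$$\frac{D_{\mathcal X}}{\sigma_{\mathcal X}}\le\Big(\sum_{h=0}^{r-1}c_hw_h\Big)\Big(\sum_{h=0}^{r-1}\frac{c_hL_h^2}{w_h}\Big)\frac{D_Q}{\sigma_Q}. \tag{11}$$

*Proof.* By (10), $D_{\mathcal X}\le D_Q\sum_hc_hw_h$. It remains to show that $\sigma_{\mathcal X}\ge\sigma_Q/C$, where $C$ is the second sum in (11).

For $\mathbf a=(\mathbf a^j)_j\in Q^J$, define an affine map by $(T_{\mathbf a}\mathbf x)^j:=\mathbf x^j+(1-t_j(\mathbf x))\mathbf a^j$. Applying Lemma 3.2 to each term of (10) gives $d_{\mathcal X}=\max_{\mathbf a}F_{\mathbf a}$, where

$$F_{\mathbf a}(\mathbf x):=\sum_jw_{h(j)}\big[d_Q((T_{\mathbf a}\mathbf x)^j)-(1-t_j(\mathbf x))\,d_Q(\mathbf a^j)\big].$$

Fix $\mathbf a$ and $\mathbf x,\mathbf x'\in\mathcal X$. Put $\boldsymbol\delta:=\mathbf x-\mathbf x'$, $\mathbf g:=T_{\mathbf a}\mathbf x-T_{\mathbf a}\mathbf x'$, and $\tau_j:=t_j(\mathbf x)-t_j(\mathbf x')$. Then

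$$\boldsymbol\delta^j=\mathbf g^j+\tau_j\mathbf a^j.$$

At a root, $\tau_j=0$. If $j$ is a child of $l$, then $\tau_j$ is a coordinate of $\boldsymbol\delta^l$, so (N2) and $\mathbf a^l\in[0,1]^q$ give $|\tau_j|\le\|\mathbf g^l\|+|\tau_l|$. Hence $|\tau_j|$ is at most the sum of $\|\mathbf g^l\|$ over the proper ancestors $l$ of $j$. Node $l$ has $S_{h(l)}-1$ proper descendants, so (N1) yields

$$\|\boldsymbol\delta\|\le\sum_j\big(\|\mathbf g^j\|+M|\tau_j|\big)\le\sum_lL_{h(l)}\|\mathbf g^l\|.$$

By the Cauchy-Schwarz inequality, $\|\boldsymbol\delta\|^2\le C\sum_lw_{h(l)}\|\mathbf g^l\|^2$. Applying (2) to $d_Q$ in each term of $F_{\mathbf a}$ now shows that $F_{\mathbf a}$ is $(\sigma_Q/C)$-strongly convex. By (S3), so is $d_{\mathcal X}$. $\square$

*Proof of Theorem 4.2.* Subtrees rooted at the same height are disjoint, so $c_hS_h\le J$. Moreover, $L_0=1$ and $L_h\le MS_h$. For the stated weights we thus have

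$$c_0w_0=c_0,\quad c_0L_0\le J,\qquad\text{and}\qquad c_hw_h=c_0(kM)^2,\quad c_hL_h\le MJ\quad(h\ge1).$$

Every term of the first sum in (11) is therefore at most $c_0(kM)^2$. Every term $(c_hL_h)^2/(c_hw_h)$ of the second is at most $J^2/c_0$. Consequently,

$$\frac{D_{\mathcal X}}{\sigma_{\mathcal X}}\le(JkMr)^2\,\frac{D_Q}{\sigma_Q}.$$

Substituting this bound and its counterpart for $\mathcal Y$ into (3) gives (9). $\square$

**Remark 4.4.** Neither (9) nor the original bound holds without a normalization such as (N2). Take $r=\tilde r=1$ and multiply all norms by $\eta>0$. The prox-functions and $\|A\|/\sqrt{\sigma_Q\sigma_{\tilde Q}}$ are unchanged, as are the iterates, while $G$ is multiplied by $\eta^2$. Letting $\eta\to0$ would force every iterate to be an exact equilibrium.

## 5. Conclusions and future research.

Formula (8) lets a branching inherit strong convexity and continuity from a Cartesian product. The rest of the theorem of Hoda et al. [6] is the chain rule and a two-stage maximization. Applied to all blocks at once, the same formula gives their iteration bound.

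Our estimates hold for arbitrary prox-functions on the simplexes, but they treat every node as if it could be reached with probability one. They do not match the entropy-specific bounds of Kroer et al. [7] and Fan et al. [2]. We leave open whether a version of (4) that retains the reach probabilities gives equally short proofs of those bounds.
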